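# FARKAS-TYPE RESULTS WITH GROUPED CONSTRAINTS: A REALIZATION THEOREM AND A NEARLY QUADRATIC DIMENSION BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each partition of $m$ convex constraints into groups gives a Fenchel-type dual problem and a Farkas-type certificate with one dual vector per group. We consider feasible problems with real-valued convex data and finite optimal value. When the dimension is unrestricted, the values of these duals and their attainment obey only two rules: merging groups preserves certificates, and the dual with a single group is exact. Every behaviour compatible with these rules occurs in dimension $m(m+1)/2+1$. The exponent 2 is optimal, since a dimension of order at least $m^2/\ln^2 m$ is needed merely to prescribe which partitions admit a certificate.

**Key words.** Farkas-type results, conjugate duality, duality gaps, partitions, Radon's theorem

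**AMS subject classifications.** 49N15, 90C25, 90C46, 52A35

## 1. Introduction

By the Farkas lemma, every linear consequence of a consistent linear system can be certified by combining the constraints one at a time. For convex constraints, it may be necessary to treat several of them together. Boţ and Wanka [4] studied the implication

$$g_i(x)\le 0\ \ \forall i\in I\ \Rightarrow\ f(x)\ge 0 \tag{1.1}$$

by conjugate duality. For real-valued convex functions on $\mathbb R^n$ and consistent constraints, their results take the following form. If $I$ is finite and a Slater-type condition holds, then (1.1) is equivalent to

$$0\in epi(f^*)+coneco\Big(\bigcup_{i\in I}epi(g_i^*)\Big)$$

(see [4, Proposition 4.4]). Without that condition, the equivalence holds once the cone is replaced by its closure (see [4, Remark 5.7] and Jeyakumar [11]).

Between these two statements lies a whole family. For each partition $\pi$ of $I=\{1,\dots,m\}$ one may ask whether

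$$0\in epi(f^*)+\sum_{B\in\pi}cl\Big(coneco\Big(\bigcup_{i\in B}epi(g_i^*)\Big)\Big). \tag{1.2}$$

The finer the partition, the stronger the statement. One might hope to improve the result with a single closure by deducing (1.2) for one grouping from its validity for several others.

We show that, in unrestricted dimension, the only such deduction is the passage to a coarser partition. In fact we determine all possible joint behaviours of the associated dual problems, including finite gaps, infinite gaps and non-attainment. All of them occur with a linear objective in dimension $m(m+1)/2+1$ (Theorem 4.1). We then prove that this dimension is optimal up to a factor of order $\ln^2m$ (Corollary 5.3). The reason is a Farkas-type result that holds in lower dimensions: certificates for certain partitions force a certificate for a partition that is coarser than none of them (Theorem 5.2).

The closest earlier examples known to us compare a fixed short list of duals. Wanka and Boţ [16], for instance, compare the Lagrange, Fenchel and Fenchel-Lagrange duals. Criteria for the exactness of one given dual or Farkas-type statement can be found in [3], [5], [6], [8]. Scott [15] obtains an exact Fenchel dual without regularity conditions by restricting the functions to a suitable affine subspace. We know of no earlier description of the joint behaviour of all groupings, or of the dimension it requires.

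Section 2 fixes the notation and states the results we quote. Section 3 introduces the grouped dual problems. The construction is given in Section 4 and the lower bounds in Section 5.

## 2. Notation and preliminaries

We write $cl(X)$, $co(X)$ and $ri(X)$ for the closure, convex hull and relative interior of $X\subseteq\mathbb R^n$. We put $coneco(X)=\bigcup_{\lambda\ge0}\lambda\, co(X)$ and $\sigma_X(p)=\sup_{x\in X}p^Tx$. The epigraph of $f$ is $epi(f)$, and its conjugate is $f^*(p)=\sup_x\{p^Tx-f(x)\}$. Norms are Euclidean.

Throughout, $m\ge2$ and $\Pi$ is the set of partitions of $I=\{1,\dots,m\}$. We write $\pi\preceq\rho$ if every block of $\pi$ lies in a block of $\rho$. The partition with one block is denoted by $\hat1$.

The following three theorems are needed only in Section 5.

**THEOREM 2.1** (Forster [9]). *Let $N\ge d\ge2$, and let $a_1,\dots,a_N\in\mathbb R^d$ be such that any $d$ of them are linearly independent. Then there is an invertible matrix $T$ for which the vectors $u_j=Ta_j/\|Ta_j\|$ satisfy*

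$$\sum_{j=1}^N u_ju_j^T=\frac Nd\,\mathrm{Id}.$$

**THEOREM 2.2** (Bonami [2]; cf. Theorem 9.21 in [12]). *Let $Z$ be a polynomial of degree at most two in independent uniform random signs, and let $q\ge2$. Then*

$$(\mathbb E|Z|^q)^{1/q}\le(q-1)(\mathbb EZ^2)^{1/2}.$$

**THEOREM 2.3** (Bajmóczy and Bárány [1]). *For every continuous map from an $(n+1)$-dimensional simplex to $\mathbb R^n$, there are two disjoint faces whose images intersect.*

## 3. The grouped Fenchel-type dual problems

Given convex functions $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ and a nonempty set $B\subseteq I$, put

$$G_B=\{x\in\mathbb R^n:g_i(x)\le0\ \ \forall i\in B\}.$$

We call these data a *system in $\mathbb R^n$* if $G_I\neq\emptyset$ and the problem

$$(P)\qquad\inf_{x\in G_I}f(x)$$

has a finite optimal value $v(P)$. To each $\pi\in\Pi$ we attach the extended Fenchel-type dual

$$(D_\pi)\qquad\sup_{p_B\in\mathbb R^n,\ B\in\pi}\Big\{-f^*\Big(\sum_{B\in\pi}p_B\Big)-\sum_{B\in\pi}\sigma_{G_B}(-p_B)\Big\}.$$

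Let $A_\pi$ be the set of those $\alpha\in\mathbb R$ for which the objective of $(D_\pi)$ takes some value greater than or equal to $\alpha$. This set records both the optimal value and its attainment. It is empty if $v(D_\pi)=-\infty$. Otherwise it is $(-\infty,v(D_\pi)]$ or $(-\infty,v(D_\pi))$, according to whether or not $(D_\pi)$ has an optimal solution.

Let $K_B$ be the convex cone of affine functions that are nonnegative on $G_B$, and put $K_\pi=\sum_{B\in\pi}K_B$. Then

$$K_B\subseteq K_\rho\quad\text{whenever $B$ lies in a block of $\rho$.} \tag{3.1}$$

**PROPOSITION 3.1.** *For a system, a partition $\pi$ and $\alpha\in\mathbb R$, the following are equivalent:*

(i) $\alpha\in A_\pi$.

(ii) *There exists $h\in K_\pi$ with $h\le f-\alpha$ on $\mathbb R^n$.*

(iii) $(0,-\alpha)\in epi(f^*)+\sum_{B\in\pi}cl\big(coneco\big(\bigcup_{i\in B}epi(g_i^*)\big)\big)$.

*Proof.* Statement (i) says that there are $(p_B,r_B)\in\mathbb R^n\times\mathbb R$, $B\in\pi$, with

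$$\sigma_{G_B}(-p_B)\le r_B\quad\forall B\in\pi,\qquad f^*\Big(\sum_Bp_B\Big)\le-\alpha-\sum_Br_B. \tag{3.2}$$

For $\ell_B(x)=p_B^Tx+r_B$, these inequalities mean that $\ell_B\in K_B$ and $\sum_B\ell_B\le f-\alpha$. This is (ii).

The solvability of (3.2) is also equivalent to $(0,-\alpha)\in epi(f^*)+\sum_Bepi(\sigma_{G_B})$. This is (iii), because $G_B\ne\emptyset$ implies $epi(\sigma_{G_B})=cl(coneco(\bigcup_{i\in B}epi(g_i^*)))$ (see [11] or the proof of Proposition 5.5 in [4]). □

In particular, (1.2) is the statement $0\in A_\pi$.

**PROPOSITION 3.2.** *For every system, $A_{\hat1}=(-\infty,v(P)]$, and $\pi\preceq\rho$ implies $A_\pi\subseteq A_\rho$.*

*Proof.* Since $f$ is finite everywhere and $G_I\ne\emptyset$, the first assertion is Fenchel's duality theorem [14, Theorem 31.1]. The second follows from (3.1) and Proposition 3.1. □

**DEFINITION 3.3.** A *profile* is a family $(S_\pi)_{\pi\in\Pi}$ with the following properties:

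- each $S_\pi$ is empty or has the form $(-\infty,v)$ or $(-\infty,v]$ with $v\in\mathbb R$;
- $S_{\hat1}$ has the form $(-\infty,v]$;
- $\pi\preceq\rho$ implies $S_\pi\subseteq S_\rho$.

A system *realizes* the profile if $A_\pi=S_\pi$ for all $\pi$.

A *pattern* is a nonempty set $\mathcal U\subseteq\Pi$ such that $\pi\in\mathcal U$ and $\pi\preceq\rho$ imply $\rho\in\mathcal U$. A system *realizes* the pattern if $\mathcal U=\{\pi:0\in A_\pi\}$.

We denote by $\nu(m)$ the least $n$ such that every profile is realized in $\mathbb R^n$, and by $\nu_0(m)$ the least $n$ such that every pattern is.

A pattern $\mathcal U$ gives a profile by taking $S_\pi=(-\infty,0]$ for $\pi\in\mathcal U$ and $S_\pi=\emptyset$ otherwise. Hence $\nu_0(m)\le\nu(m)$.

## 4. Systems with prescribed Farkas-type results

The main result of this section is the converse of Proposition 3.2.

**THEOREM 4.1.** *Every profile is realized by a system in dimension $m(m+1)/2+1$ with a linear objective function.*

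*Proof.* Let $(S_\pi)$ be a profile, and put $\Pi_0=\{\pi:S_\pi\ne\emptyset\}$. For $\pi\in\Pi_0$ let $v_\pi=\sup S_\pi$. Put $\theta_\pi=0$ if $v_\pi\in S_\pi$, and $\theta_\pi=1$ otherwise.

*The system.* The variable is $x=(t,s,y,z)$. Here $t,s\in\mathbb R$, the vector $y$ ranges over $\{y\in\mathbb R^m:\sum_iy_i=0\}$, and $z$ has one coordinate $z_{ij}=z_{ji}$ for each two-element subset $\{i,j\}$ of $I$. The dimension is

$$2+(m-1)+\binom m2=\frac{m(m+1)}2+1.$$

Let $d_\pi(z)$ be the sum of the $z_{ij}$ over all pairs $\{i,j\}$ that lie in a block of $\pi$. For $i\ne j$ and $\pi\in\Pi_0$ define the real-valued convex functions

$$\varphi_{ij}(x)=\sqrt{4z_{ij}^2+(s-y_i+y_j)^2}-(s+y_i-y_j),$$

$$\psi_{i\pi}(x)=\big(\max\{0,\ v_\pi-t-d_\pi(z)\}\big)^2-\theta_\pi y_i.$$

Set

$$f(x)=t,\qquad g_i=\max\Big\{\max_{j\ne i}\varphi_{ij},\ \max_{\pi\in\Pi_0}\psi_{i\pi}\Big\}.$$

The inequality $\varphi_{ij}(x)\le0$ is equivalent to

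$$s\ge0,\qquad y_i\ge y_j,\qquad z_{ij}^2\le s(y_i-y_j). \tag{4.1}$$

Since the coordinates of $y$ sum to zero, it follows that

$$y_i\ge0\ \text{ on }G_{\{i\}},\qquad y_i=y_j\ \text{ and }\ z_{ij}=0\ \text{ on }G_{\{i,j\}}. \tag{4.2}$$

Thus $G_I=\{(t,s,0,0):t\ge v_{\hat1},\ s\ge0\}$. We have a system with $v(P)=v_{\hat1}$, and $A_{\hat1}=S_{\hat1}$ by Proposition 3.2. From now on fix $\rho\ne\hat1$.

*The inclusion $S_\rho\subseteq A_\rho$.* Let $\alpha\in S_\rho$. If $\theta_\rho=0$, put $\kappa=0$. If $\theta_\rho=1$, then $\alpha<v_\rho$, and we put $\kappa=1/(4(v_\rho-\alpha))$. In both cases we have on $G_{\{1\}}$

$$v_\rho-t-d_\rho(z)\le\theta_\rho\sqrt{y_1}\le v_\rho-\alpha+\kappa y_1 .$$

Hence the affine function $t-\alpha+d_\rho(z)+\kappa y_1$ belongs to $K_{\{1\}}\subseteq K_\rho$. By (4.2) and (3.1), the functions $-d_\rho(z)$ and $-\kappa y_1=\kappa\sum_{j\ge2}y_j$ also belong to $K_\rho$. Adding the three functions gives $f-\alpha\in K_\rho$. So $\alpha\in A_\rho$ by Proposition 3.1.

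*The inclusion $A_\rho\subseteq S_\rho$.* Let $\alpha\in A_\rho$, and choose $\ell_B\in K_B$ such that $h=\sum_{B\in\rho}\ell_B\le f-\alpha$. For $B\in\rho$ define $y^B$ by

$$y_i^B=m-|B|\quad(i\in B),\qquad y_i^B=-|B|\quad(i\notin B).$$

Its coordinates sum to zero. Put $\gamma=\sum_{B\in\rho}\big(\ell_B(0,0,y^B,0)-\ell_B(0)\big)$.

We claim that if $t\in\mathbb R$ and $\varepsilon>0$ satisfy

$$v_\pi-t\le\theta_\pi\sqrt\varepsilon\qquad\text{for all }\pi\in\Pi_0\text{ with }\pi\preceq\rho, \tag{4.3}$$

then

$$\alpha\le t+\gamma\varepsilon. \tag{4.4}$$

Let $z^\rho_{ij}=0$ if $i$ and $j$ lie in the same block of $\rho$, and $z^\rho_{ij}=1$ otherwise. Then

$$d_\pi(z^\rho)=0\ \text{ if }\pi\preceq\rho,\qquad d_\pi(z^\rho)\ge1\ \text{ otherwise}. \tag{4.5}$$

Choose $R>0$ with $R\ge v_\pi-t$ for all $\pi\in\Pi_0$, and consider the points

$$x^B=(t,\ R^2/\varepsilon,\ \varepsilon y^B,\ Rz^\rho),\qquad B\in\rho .$$

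To see that $x^B\in G_B$, fix $i\in B$.

- If $j\in B\setminus\{i\}$, then $y_i^B=y_j^B$ and $z^\rho_{ij}=0$, so (4.1) holds.
- If $j\notin B$, then $y^B_i-y^B_j=m$, and the last inequality in (4.1) reads $R^2\le mR^2$.
- If $\pi\in\Pi_0$ and $\pi\preceq\rho$, then $\psi_{i\pi}(x^B)\le\theta_\pi\varepsilon(1-y_i^B)\le0$, by (4.3) and because $B\ne I$.
- If $\pi\in\Pi_0$ and $\pi\not\preceq\rho$, then $\psi_{i\pi}(x^B)=-\theta_\pi\varepsilon y_i^B\le0$, by (4.5) and the choice of $R$.

The points $x^B$ differ only in their $y$-components. Therefore

$$0\le\sum_{B\in\rho}\ell_B(x^B)=h(t,R^2/\varepsilon,0,Rz^\rho)+\gamma\varepsilon\le t-\alpha+\gamma\varepsilon,$$

which proves the claim. We apply it in three cases.

If $S_\rho=\emptyset$, then no $\pi\in\Pi_0$ satisfies $\pi\preceq\rho$. So (4.4) holds for every $t$, which is impossible. Thus $A_\rho=\emptyset$.

If $S_\rho=(-\infty,v_\rho]$, then (4.3) holds for $t=v_\rho$ and every $\varepsilon>0$. Letting $\varepsilon\to0$ gives $\alpha\le v_\rho$.

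If $S_\rho=(-\infty,v_\rho)$, then every $\pi\in\Pi_0$ with $\pi\preceq\rho$ has either $v_\pi<v_\rho$, or $v_\pi=v_\rho$ and $\theta_\pi=1$. So (4.3) holds for $t=v_\rho-\sqrt\varepsilon$ and all small $\varepsilon>0$. For $\varepsilon$ small enough we obtain $\alpha\le v_\rho-\sqrt\varepsilon+\gamma\varepsilon<v_\rho$. □

*Remark 4.2.* The degenerate conic constraint (4.1) is the familiar source of duality gaps in conic programming (see, e.g., [13]). The vectors $z^\rho$ are the complements of the usual incidence vectors of clique partitions [10]. Combining the two makes the equation $z_{ij}=0$ available to a certificate precisely when $i$ and $j$ are grouped together.

If only the validity of (1.2) is prescribed, quadratic inequalities suffice.

**PROPOSITION 4.3.** *Every pattern is realized in dimension $m(m+1)/2$ by a system in which $f$ is linear and each $g_i$ is a maximum of finitely many convex polynomials of degree at most two.*

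*Proof.* Let $\mathcal U$ be a pattern. We keep the notation of the preceding proof, omit the variable $s$, and put

$$f(t,y,z)=t,\qquad g_i(t,y,z)=\max\Big\{\max_{j\ne i}\,(z_{ij}^2-y_i+y_j),\ \max_{\pi\in\mathcal U}\,(-t-d_\pi(z))\Big\}.$$

Then (4.2) still holds, and $G_I=\{(t,0,0):t\ge0\}$. For $\rho\in\mathcal U$ we have $f=(t+d_\rho)-d_\rho\in K_\rho$, so $0\in A_\rho$.

For $\rho\notin\mathcal U$, no $\pi\in\mathcal U$ satisfies $\pi\preceq\rho$. By (4.5), we get $(-\varepsilon,\varepsilon^2y^B,\varepsilon z^\rho)\in G_B$ for all $B\in\rho$ and $\varepsilon>0$. If $0\in A_\rho$, then evaluating a certificate at these points gives $0\le-\varepsilon+\gamma\varepsilon^2$ with a constant $\gamma$. This fails for small $\varepsilon$. □

*Remark 4.4.* For example, for each $r\in\{1,\dots,m-1\}$ there is such a system for which (1.2) holds for every partition with at most $r$ blocks and for no other partition.

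## 5. Farkas-type results forced by low dimension

The construction spends one variable on each pair of constraints. We now show that, up to logarithmic factors, this cannot be avoided. The tool is a version of Radon's theorem for points indexed by the edges of a complete graph, in which one of the two parts is required to be a cut.

Throughout this section,

$$k\ge3,\qquad\Omega=\{(i,j):1\le i<j\le k\},\qquad N=|\Omega|=\binom k2 .$$

For $\omega=(i,j)\in\Omega$ and $\xi\in\{-1,1\}^k$ we put $\chi_\omega(\xi)=\xi_i\xi_j$. We also write $\Omega_\pm(\xi)=\{\omega:\chi_\omega(\xi)=\pm1\}$.

**LEMMA 5.1.** *Let $2\le d\le N/(8\ln^2N)$, and let $w_\omega\in\mathbb R^{d-1}$ for $\omega\in\Omega$. Then there exists $\xi\in\{-1,1\}^k$ such that*

$$co\{w_\omega:\omega\in\Omega_+(\xi)\}\cap co\{w_\omega:\omega\in\Omega_-(\xi)\}\ne\emptyset .$$

*Proof.* We show that for arbitrary vectors $a_\omega\in\mathbb R^d$ there are $\xi$ and numbers $\lambda_\omega\ge0$ with

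$$\sum_\omega\lambda_\omega=1,\qquad\sum_\omega\lambda_\omega\chi_\omega(\xi)a_\omega=0. \tag{5.1}$$

This suffices. Indeed, for $a_\omega=(w_\omega,1)$ the last coordinate shows that $\Omega_+(\xi)$ and $\Omega_-(\xi)$ each carry weight $1/2$. The other coordinates then give a common point of the two convex hulls.

The pairs $(\xi,\lambda)$ range over a compact set, so the families $(a_\omega)$ for which (5.1) is solvable form a closed set. We may therefore assume that any $d$ of the $a_\omega$ are linearly independent. The solvability of (5.1) is unaffected by a common invertible linear map and by multiplying individual vectors by positive numbers. As $N\ge d$, Theorem 2.1 allows us to replace the $a_\omega$ by unit vectors $u_\omega$ with

$$\sum_\omega u_\omega u_\omega^T=\frac Nd\,\mathrm{Id}. \tag{5.2}$$

Define

$$Z_\omega(\xi)=\frac dN\sum_{\eta\in\Omega}(u_\omega^Tu_\eta)\,\chi_\eta(\xi).$$

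By (5.2) we have $\sum_\omega Z_\omega(\xi)u_\omega=\sum_\eta\chi_\eta(\xi)u_\eta$. Equivalently,

$$\sum_\omega\big(1-\chi_\omega(\xi)Z_\omega(\xi)\big)\,\chi_\omega(\xi)\,u_\omega=0. \tag{5.3}$$

Now choose $\xi$ uniformly at random. The functions $\chi_\eta$ are orthonormal, so (5.2) gives

$$\mathbb EZ_\omega^2=\frac{d^2}{N^2}\sum_\eta(u_\omega^Tu_\eta)^2=\frac dN .$$

Put $q=1+\ln N$, which exceeds 2 because $N\ge3$. Markov's inequality and Theorem 2.2 yield

$$\mathbb P(|Z_\omega|\ge1)\le\Big(\ln N\,\sqrt{d/N}\Big)^q\le8^{-q/2}<e^{-q}=\frac1{eN}.$$

Hence some $\xi$ satisfies $|Z_\omega(\xi)|<1$ for all $N$ indices $\omega$. For this $\xi$ the numbers $1-\chi_\omega(\xi)Z_\omega(\xi)$ are positive. Dividing (5.3) by their sum gives (5.1). □

Let $m\ge3k$, and fix $3k$ distinct elements $a_i,b_i,c_i$ ($1\le i\le k$) of $I$. We define two families of partitions.

For $\omega=(i,j)\in\Omega$, let $\pi_\omega$ consist of the two blocks

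$$B_\omega^+=\{a_i,a_j\},\qquad B_\omega^-=\{b_i,c_j\}$$

together with singletons.

For $\xi\in\{-1,1\}^k$, give $a_i$ and $b_i$ the sign $\xi_i$, give $c_i$ the sign $-\xi_i$, and give all remaining elements of $I$ the sign $+1$. Let $\rho_\xi$ be the partition of $I$ into the two sign classes.

By construction,

$$B_\omega^\pm\text{ lies in a block of }\rho_\xi\iff\omega\in\Omega_\pm(\xi). \tag{5.4}$$

Exactly one of the two pairs $B_\omega^+,B_\omega^-$ is therefore split by $\rho_\xi$. Thus

$$\pi_\omega\not\preceq\rho_\xi\qquad\text{for all }\omega\text{ and }\xi. \tag{5.5}$$

Nevertheless, in low dimension, certificates for the first family produce a certificate for a member of the second.

**THEOREM 5.2.** *Let $k\ge3$, $m\ge3k$, $N=\binom k2$ and $n+2\le N/(8\ln^2N)$. Then every system in $\mathbb R^n$ satisfies*

$$\bigcap_{\omega\in\Omega}A_{\pi_\omega}\subseteq\bigcup_{\xi\in\{-1,1\}^k}A_{\rho_\xi}.$$

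*In particular, if (1.2) holds for every $\pi_\omega$, then it holds for some $\rho_\xi$.*

*Proof.* Let $\alpha$ belong to every $A_{\pi_\omega}$. By Proposition 3.1 there are affine functions

$$h_\omega=\ell_\omega^++\ell_\omega^-+r_\omega\le f-\alpha,\qquad\ell_\omega^\pm\in K_{B_\omega^\pm},\qquad r_\omega\in\sum_{i\in I}K_{\{i\}} .$$

The affine functions on $\mathbb R^n$ form a space of dimension $n+1$. Apply Lemma 5.1, with $d=n+2$, to the points $\ell_\omega^+$. We obtain $\xi$ and weights $\mu_\omega\ge0$, summing to one over each of $\Omega_+=\Omega_+(\xi)$ and $\Omega_-=\Omega_-(\xi)$, such that

$$\sum_{\omega\in\Omega_-}\mu_\omega\ell_\omega^+=\sum_{\omega\in\Omega_+}\mu_\omega\ell_\omega^+ . \tag{5.6}$$

The convex combination $h=\sum_{\omega\in\Omega_-}\mu_\omega h_\omega$ satisfies $h\le f-\alpha$. By (5.6),

$$h=\sum_{\omega\in\Omega_+}\mu_\omega\ell_\omega^++\sum_{\omega\in\Omega_-}\mu_\omega\ell_\omega^-+\sum_{\omega\in\Omega_-}\mu_\omega r_\omega .$$

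Every term on the right belongs to $K_{\rho_\xi}$, by (5.4) and (3.1). Hence $h\in K_{\rho_\xi}$, and Proposition 3.1 gives $\alpha\in A_{\rho_\xi}$. □

**COROLLARY 5.3.** *Let $m\ge9$ and $N=\binom{\lfloor m/3\rfloor}2$. Then*

$$\frac N{8\ln^2N}-2<\nu_0(m)\le\nu(m)\le\frac{m(m+1)}2+1 .$$

*As $m\to\infty$, the left-hand side is asymptotic to $m^2/(576\ln^2m)$. In particular, both $\nu_0(m)$ and $\nu(m)$ are $m^{2-o(1)}$.*

*Proof.* The upper bound is Theorem 4.1. For the lower bound take $k=\lfloor m/3\rfloor$ and the pattern

$$\mathcal U=\{\rho\in\Pi:\pi_\omega\preceq\rho\text{ for some }\omega\in\Omega\}.$$

It contains every $\pi_\omega$ and, by (5.5), no $\rho_\xi$. By Theorem 5.2 it cannot be realized in $\mathbb R^n$ when $n+2\le N/(8\ln^2N)$. Finally, $N\sim m^2/18$ and $\ln N\sim2\ln m$. □

*Remark 5.4.* The proof of Theorem 5.2 uses only that the affine minorants of $f$ form a convex set, and that the $K_B$ are convex cones increasing with $B$. It therefore also covers the setting of [4, Section 5], where $f$ may take the value $+\infty$ and there is a further constraint $x\in X$. One adds to every $K_\pi$ the cone of affine functions that are nonnegative on $X$, and includes the corresponding summand in $r_\omega$.

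*Remark 5.5.* The solvability of (5.1) says that the matrix $(\chi_\omega(\xi))$ has sign-rank greater than $d$. The use of (5.2) to bound sign-rank is due to Forster [9]. His spectral bound gives only $\sqrt N$ for this matrix, which would lead to a bound linear in $m$. The gain here comes from estimating every coordinate of a projected random sign vector. A similar device is used for independent signs by Cohen and Peng [7].

The lower bound in Corollary 5.3 is informative only for large $m$. We close with a bound for every $m$. It rests on the fact that, among $n+2$ constraints, some two groups always satisfy a relative interior condition.

**PROPOSITION 5.6.** *If $m\ge n+2$, then for every system in $\mathbb R^n$ there are disjoint nonempty sets $B,C\subseteq I$ with $ri(G_B)\cap ri(G_C)\ne\emptyset$. Consequently, $\nu(m)\ge m-1$ for all $m\ge2$.*

*Proof.* Take a simplex whose vertices are $n+2$ elements of $I$. Send the barycenter of each face $B$ to a point $x_B\in ri(G_B)$, and extend this map affinely over the simplices of the barycentric subdivision.

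A point of a face $F$ is a convex combination, with positive coefficients, of the barycenters of a chain $B_1\subset\dots\subset B_r\subseteq F$. All the points $x_{B_l}$ lie in $G_{B_1}$. So the image of the point lies in $ri(G_{B_1})$, by [14, Theorem 6.1]. Theorem 2.3 now provides $B$ and $C$.

By [14, Theorem 16.4], the relative interior condition gives

$$epi(\sigma_{G_{B\cup C}})=epi(\sigma_{G_B})+epi(\sigma_{G_C}),$$

that is, $K_{B\cup C}=K_B+K_C$. If $B$ and $C$ are blocks of $\pi$, merging them therefore leaves $A_\pi$ unchanged. Hence the profile $S_\pi=(-\infty,-|\pi|]$, where $|\pi|$ is the number of blocks, cannot be realized when $n\le m-2$. □

## 6. Conclusion

For real-valued convex systems, we have determined how far the closure in the Farkas-type result of [4] can be distributed over groups of constraints. In unrestricted dimension, the grouped duals are subject only to monotonicity under merging and to the exactness of the dual with one group. Realizing all the possibilities for $m$ constraints takes $m^{2-o(1)}$ variables, even if one prescribes only which certificates exist. A factor of order $\ln^2m$ separates our upper and lower bounds, and we do not know the exact order of $\nu(m)$ or $\nu_0(m)$.
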